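\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lt}{\mathcal{L}_2}
\newcommand{\vt}{\vartheta}
\newcommand{\col}{\mathrm{col}}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{Dynamic Regressor Extension and Mixing for Analytic Nonlinear Regressions with $q+1$ Random Filters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dynamic regressor extension and mixing (DREM) turns a linear regression with $q$ parameters into $q$ scalar ones. We carry the procedure over to regressions $y=F(u,\theta)+d$ in which $F$ is real analytic and $u,\theta$ lie in known compact sets. Neither factorisation nor monotonicity is assumed. The extension uses $q+1$ stable time-invariant filters, drawn once at random without knowledge of $F$ or $u$. The mixing requires global minimisation over the parameter set. For signals that do not depend on the draw, the resulting scalar regressor is almost surely not square integrable whenever some scheme with the same memory and a finite noise gain achieves this. The estimates then converge if $d$ is bounded and square integrable. With $2q+1$ filters, and excitation that is uniform over the parameter set, the scalar regressor can be made independent of the measurements. For memoryless mixing neither number can be lowered in general, and no number of filters works for all $C^\infty$ models.
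\end{abstract}

\section{Introduction}
\label{sec1}

This paper gives a DREM procedure for analytic nonlinear regressions on compact sets and determines how many filters it needs. DREM was introduced by Aranovskiy, Bobtsov, Ortega and Pyrkin \cite{ABOP}. From a linear regression in $\theta\in\R^q$ it forms $q$ filtered equations, counting the original one, and multiplies them by an adjugate matrix. The outcome is a set of scalar equations $Y_i=\phi\,\theta_i$, whose gradient estimators converge exactly when $\phi\notin\Lt$. This condition takes the place of persistency of excitation (PE).

Two problems were left by that work. The first is how to choose the filters so that $\phi\notin\Lt$ when the data are not PE; this is Question Q2 of \cite{ABOP}. For linear regressions it is now known that Kreisselmeier's extension preserves PE and interval excitation \cite{AUKV}, and generic banks of first-order filters are studied in \cite{YO}.

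The second problem is nonlinear parameterisation. In \cite{ABOP} the regression must factor as $m(t)\psi(\theta)$, with $q$ entries of $\psi$ forming a monotone map, and the number of extended equations equals the length of $\psi$. Other regressions are replaced by a first-order approximation. Convexity or monotonicity also underlies \cite{ASL,TPL,ORA}, and DREM for non-factorisable regressions is posed as an open problem in \cite[Sec.~VII]{OAPAB}.

We treat both problems at once. The filters are weighted sums of delays with independent Gaussian coefficients. Our main estimate says that, for an analytic model on compact sets and signals independent of the coefficients, $N$ such filters shrink the residual of some candidate parameter by a factor below $\epsilon$ with probability at most
\[
C\epsilon^{N-q}.
\]
The constant $C$ does not depend on the signals, on their level of excitation, on time, or on the length of the memory. Up to this constant, the bound is that of a \emph{linear} regression with $q+1$ parameters. The uniformity is what yields an exact convergence criterion. In the examples of \cite{ABOP} the integral of $\phi^2$ grows only like $\log t$, so a bound that lost even a factor $\log t$ in $\phi$ would not establish convergence.

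The counts $2q+1$ and $q+1$ are familiar from results on injectivity. Generic choices of $2q+1$ measurements separate the points of a $q$-dimensional model \cite{SYC,SON,WS}, a principle also used for nonlinear Luenberger observers \cite{BA}. If almost sure injectivity is enough, $q+1$ suffice \cite{BGS}. These results do not bound the inverse uniformly in the signals. Quantitative bounds for random projections depend on the volume and reach of the model manifold \cite{BW}, or on degrees and component counts \cite{ZK}. Such quantities are not under control when the record grows and the excitation vanishes. To our knowledge, the uniform estimate and the convergence criterion below are new.

Section \ref{sec2} presents the estimator and its properties. Section \ref{sec3} proves the main estimate. Section \ref{sec4} shows that the numbers of filters are minimal and that smoothness is not enough, and Section \ref{sec5} concludes.

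\medskip
\noindent{\bf Notation.} The Euclidean norm is $|\cdot|$. The norm of $L_2(\nu)$ is $\|\cdot\|_\nu$, and $\|\cdot\|$ is an operator norm. A vector has \emph{size} at most $r$ if all its entries have modulus at most $r$. Probability and expectation are $\Prob$ and $\E$. In proofs, $C$ denotes constants that may change from line to line.

\section{Consistent Estimation for Analytic Regressions without PE}
\label{sec2}

\subsection{The regression and its excitation}
\label{subsec21}

We wish to estimate $\theta\in\Theta$ on line from the scalar measurement
\begin{equation}
\label{reg}
y(t)=F(u(t),\theta)+d(t),\qquad t\ge0,
\end{equation}
where $F$ and $u$ are known and $d$ is a disturbance.

\begin{assumption}
\label{ass1}
The sets $U\subset\R^n$ and $\Theta\subset\R^q$ are compact, $\Theta$ has at least two points, and $F$ is real analytic on a neighbourhood of $U\times\Theta$. The signals $u:\R_+\to U$ and $d:\R_+\to\R$ are deterministic, Borel measurable and bounded.
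\end{assumption}

For a candidate $\vt\in\Theta$ put $F_\vt(t):=F(u(t),\vt)$ and $e_\vt:=y-F_\vt$. The \emph{memory} of the estimator is a finite or countable list of delays $\tau_k\ge0$ and weights $w_k>0$ with $\sum_kw_k<\infty$. It defines the seminorms
\[
\|v\|_t^2:=\sum_{k:\,\tau_k\le t}w_k^2\,v^2(t-\tau_k).
\]
The choice $\tau_k=k$, $w_k=2^{-k}$, $k\ge0$, will be called the \emph{geometric memory}.

We first bound what can be achieved with a given memory. Consider any rule, possibly nonlinear or random, that computes $Y(t)\in\R^q$ and $\phi(t)\in\R$ from the data. We say that it has a \emph{finite noise gain} if, for some $K$,
\begin{equation}
\label{gain}
\E|Y(t)-\phi(t)\vt|^2\le K^2\|e_\vt\|_t^2\qquad\text{for all }\vt\in\Theta,\ t\ge0.
\end{equation}
Thus, whichever $\vt$ is the true parameter, the error in the scalar regressions is bounded by the corresponding disturbance. Applying the triangle inequality to two candidates gives
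\begin{equation}
\label{best}
\E\phi^2(t)\le K^2\varrho^2(t),\qquad
\varrho(t):=\inf_{\vt\ne\vt'}\frac{\|e_\vt\|_t+\|e_{\vt'}\|_t}{|\vt-\vt'|}.
\end{equation}
Hence $\varrho\notin\Lt$ is \emph{necessary} for any such rule to produce $\phi\notin\Lt$ with positive probability, however many filters it uses.

The function $\varrho$ measures excitation. Again by the triangle inequality,
\[
\varrho(t)\ge\varrho_*(t):=\inf_{\vt\ne\vt'}\frac{\|F_\vt-F_{\vt'}\|_t}{|\vt-\vt'|},
\qquad\text{and}\qquad
\varrho(t)=\inf_{\vt\ne\theta}\frac{\|F_\vt-F_\theta\|_t}{|\vt-\theta|}\quad\text{if }d=0.
\]
The function $\varrho_*$ does not depend on $y$. If $F=u^\top\theta$ and $\Theta$ has an interior point, $\varrho_*^2$ is the smallest eigenvalue of the weighted Gram matrix of $u$.

\subsection{Proposed extension and mixing}
\label{subsec22}

For the extension, draw independent standard Gaussian numbers $\xi_{ik}$ once, and define
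\begin{equation}
\label{bank}
[H_iv](t):=\sum_{k:\,\tau_k\le t}\xi_{ik}\,w_k\,v(t-\tau_k),\qquad i=1,\dots,N.
\end{equation}
Almost surely $\sum_kw_k|\xi_{ik}|<\infty$, so the $H_i$ are linear, time invariant, and $\mathcal L_\infty$- and $\Lt$-stable. With $H:=\col(H_1,\dots,H_N)$, the extended regression is
\[
Y_e(t)=F_e(t,\theta)+[Hd](t),\qquad Y_e:=Hy,\quad F_e(\cdot,\vt):=HF_\vt .
\]

For the mixing, let $J(t,\vt):=|Y_e(t)-F_e(t,\vt)|=|[He_\vt](t)|$ and set
\begin{equation}
\label{mix}
\phi(t):=\inf_{\vt\ne\vt'}\frac{J(t,\vt)+J(t,\vt')}{|\vt-\vt'|},\qquad
Y_i(t):=\min_{\vt\in\Theta}\{\phi(t)\vt_i+J(t,\vt)\},\quad i=1,\dots,q.
\end{equation}
The second formula is modelled on McShane's extension of Lipschitz functions \cite{MCS}. These signals are bounded. They are also measurable, since the infima may be taken over countable dense sets.

For all $\vt,\vt'$ we have $\phi\vt_i'+J(t,\vt')\ge\phi\vt_i-J(t,\vt)$. Together with the definition of $Y_i$, this gives
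\begin{equation}
\label{scalar}
|Y_i(t)-\phi(t)\vt_i|\le J(t,\vt)\qquad\text{for all }\vt\in\Theta.
\end{equation}
Since $\E J^2(t,\vt)=N\|e_\vt\|_t^2$, the procedure satisfies \eqref{gain} with $K^2=qN$. As in \cite{ABOP}, the parameters are updated by
\begin{equation}
\label{est}
\dot{\hat\theta}_i=\gamma_i\phi\,(Y_i-\phi\hat\theta_i),\qquad\gamma_i>0.
\end{equation}
By \eqref{scalar} with $\vt=\theta$, the errors $\tilde\theta_i:=\hat\theta_i-\theta_i$ obey
\begin{equation}
\label{err}
\dot{\tilde\theta}_i=-\gamma_i\phi^2\tilde\theta_i+\gamma_i\phi\,\eta_i,\qquad|\eta_i|\le|Hd|.
\end{equation}
Relations \eqref{scalar} and \eqref{err} remain true if $\phi$ is replaced, in $Y_i$ and in \eqref{est}, by
\[
\phi_*(t):=\inf_{\vt\ne\vt'}\frac{|F_e(t,\vt)-F_e(t,\vt')|}{|\vt-\vt'|}\le\phi(t).
\]
Like the determinant in linear DREM, $\phi_*$ does not depend on $y$.

It remains to show that a few filters do not destroy the excitation. This is the content of the following estimate, proved in Section \ref{sec3}.

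\begin{proposition}
\label{pro1}
Under Assumption \ref{ass1} there is a constant $C$, depending only on $F$, $U$, $\Theta$ and $N$, such that for every memory, every $t\ge0$ and every $\epsilon\in(0,1]$,
\begin{align}
\Prob\big\{|[He_\vt](t)|<\epsilon\|e_\vt\|_t\ \text{for some }\vt\in\Theta\big\}&\le C\epsilon^{N-q},\label{tail1}\\
\Prob\big\{|F_e(t,\vt)-F_e(t,\vt')|<\epsilon\|F_\vt-F_{\vt'}\|_t\ \text{for some }\vt,\vt'\in\Theta\big\}&\le C\epsilon^{N-2q}.\label{tail2}
\end{align}
\end{proposition}

It follows that the necessary condition of Subsection \ref{subsec21} is also sufficient.

\begin{proposition}
\label{pro2}
Consider the regression \eqref{reg} under Assumption \ref{ass1}, with the estimator \eqref{bank}, \eqref{mix}, \eqref{est} and $N\ge q+1$.
\begin{itemize}
\item[(i)] Almost surely,
\begin{equation}
\label{iff}
\phi\notin\Lt\quad\Longleftrightarrow\quad\varrho\notin\Lt .
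\end{equation}
If $\varrho\notin\Lt$ and $d\in\Lt$, then $\hat\theta(t)\to\theta$ almost surely.
\item[(ii)] If $d=0$, each $|\tilde\theta_i|$ is nonincreasing. For each $T>0$ and $\epsilon\in(0,1]$, with probability at least $1-2C\epsilon^{N-q}$,
\[
|\tilde\theta_i(T)|\le\exp\Big(-\frac{\gamma_i\epsilon^2}{2}\int_0^T\varrho^2dt\Big)|\tilde\theta_i(0)|,\qquad i=1,\dots,q.
\]
\item[(iii)] If $N\ge2q+1$ and $\varrho_*\notin\Lt$, then $\phi_*\notin\Lt$ almost surely. For every such draw the estimator, with either $\phi$ or $\phi_*$, converges for all $\theta\in\Theta$ and all bounded $d\in\Lt$.
\end{itemize}
\end{proposition}

\begin{proof}
Outside the event in \eqref{tail1} we have $\phi(t)\ge\epsilon\varrho(t)$. Let $\mathcal T$ be the random set of times in $[0,T]$ at which this inequality fails. By Fubini's theorem, $\E\int_{\mathcal T}\varrho^2\le C\epsilon^{N-q}\int_0^T\varrho^2$. Markov's inequality then gives
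\begin{equation}
\label{markov}
\Prob\Big\{\int_0^T\phi^2dt<\frac{\epsilon^2}{2}\int_0^T\varrho^2dt\Big\}\le2C\epsilon^{N-q}.
\end{equation}
With \eqref{err}, this proves (ii).

Suppose $\varrho\notin\Lt$. For any $M$ and $\epsilon$, taking $T$ large in \eqref{markov} shows that $\Prob\{\int_0^\infty\phi^2\le M\}\le2C\epsilon^{N-q}$. Since $\epsilon$ is arbitrary, $\phi\notin\Lt$ almost surely. If $\varrho\in\Lt$, then \eqref{best} gives $\phi\in\Lt$ almost surely. This proves \eqref{iff}.

Next, variation of constants and the Cauchy--Schwarz inequality in \eqref{err} yield, for $t\ge s$,
\[
|\tilde\theta_i(t)|\le e^{-\gamma_i\int_s^t\phi^2}|\tilde\theta_i(s)|+\Big(\frac{\gamma_i}{2}\int_s^\infty|Hd|^2\Big)^{1/2}.
\]
If $\phi\notin\Lt$ and $d\in\Lt$, let $t\to\infty$ and then $s\to\infty$ to complete the proof of (i). For (iii), repeat the argument with \eqref{tail2}, $\phi_*$ and $\varrho_*$. The event $\{\phi_*\notin\Lt\}$ involves neither $\theta$ nor $d$, and $\phi\ge\phi_*$.
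\end{proof}

\begin{remark}
The proofs of Proposition \ref{pro1} and of \eqref{iff} use only the law of the filter outputs at each fixed time. They therefore apply also to the sampled recursions $z_i[k+1]=az_i[k]+\xi_{ik}\,y(kh)$, with $z_i[0]=0$ and $0<a<1$. This time-varying version stores the measurements in $N$ scalar states.
\end{remark}

\subsection{Discussion}
\label{subsec23}

We comment on the relation with \cite{ABOP} and on the role of feedback.

\begin{itemize}
\item[R1.] \emph{Choice of the filters.} Proposition \ref{pro2} answers Question Q2 of \cite{ABOP} for the mixing \eqref{mix} and a prescribed memory: if any rule with finite noise gain produces $\phi\notin\Lt$, then almost every bank \eqref{bank} with $N\ge q+1$ does. The competing rules include linear DREM with any delays taken from the list $\tau_k$. There, $Y-\phi\vt$ is a bounded adjugate matrix times a vector of delayed residuals, so \eqref{gain} holds.

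\item[R2.] \emph{Relation with PE.} Let $u$ be uniformly continuous and let the $\tau_k$ be dense in $\R_+$. Suppose that $\int_{t-T}^t(F_\vt-F_{\vt'})^2\ge\delta|\vt-\vt'|^2$ for some $T,\delta>0$ and all $\vt,\vt'$ and $t\ge T$. The quotients $(F_\vt-F_{\vt'})/|\vt-\vt'|$ are uniformly equicontinuous in time, and each reaches modulus $\sqrt{\delta/T}$ in every window. A fixed finite set of delays therefore detects half of that value. So $\varrho_*$ is eventually bounded away from zero, and PE implies our condition.

\item[R3.] \emph{Feedback.} If $u$ depends on $\hat\theta$, it depends on the draw, and Proposition \ref{pro2} does not apply to a fixed bank. One can instead form the $N\ge q+1$ sums separately on each interval $[j,j+1)$, with fresh coefficients, and use them only after the interval ends. Let $\phi_j,\varrho_j$ be the resulting values, and assume that $u$ stays in $U$. Given the earlier coefficients, the signals on the $j$th interval are deterministic. Hence \eqref{tail1} gives $\phi_j\ge\epsilon\varrho_j$ with conditional probability at least $1/2$, for a fixed $\epsilon$. By the conditional Borel--Cantelli lemma, $\sum\phi_j^2=\infty$ almost surely on the event $\sum\varrho_j^2=\infty$.
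\end{itemize}

\subsection{An example}
\label{subsec24}

Take the geometric memory and
\[
F(u,\theta)=\cos\big(\theta(1+u)\big),\qquad\Theta=[1,9],\qquad u(t)=\frac{\sin t}{\sqrt{1+t}}.
\]
The input is the vanishing signal used in \cite{ABOP}. The model does not factor. Its first-order approximation is $[1\ \ u]\,\psi(\theta)$ with $\psi=\col(\cos\theta,-\theta\sin\theta)$, and neither entry of $\psi$ is monotone.

The map $\psi$ is injective on $\Theta$. Indeed, equal cosines force equal values of $|\sin\theta|$, and the two zeros $\pi,2\pi$ of the sine have different cosines. Since also $\psi'\ne0$, we have $|\psi(\vt)-\psi(\vt')|\ge c|\vt-\vt'|$ for some $c>0$.

The numbers $\sin t$, $\sin(t-1)$, $\sin(t-2)$ are never all equal. So the matrix with rows $[1\ \ u(t-k)]$, $k=0,1,2$, has smallest singular value of order $t^{-1/2}$. At these three samples the Taylor remainder contributes $O(|\vt-\vt'|/t)$ to $F_\vt-F_{\vt'}$. Hence $\varrho_*(t)\ge c't^{-1/2}$ for large $t$. The pair $\pi/2,\,3\pi/2$ shows that $\varrho_*(t)=O(t^{-1/2})$, so there is no PE. Nevertheless, for each $\theta$ and each bounded $d\in\Lt$, two random filters give convergence almost surely.

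\section{A Uniform Lower Bound for Randomly Filtered Analytic Models}
\label{sec3}

In this section $f(u,x)$ is real analytic on a neighbourhood of a compact set $U\times X\subset\R^n\times\R^s$, and $f_x:=f(\cdot,x)$. A data record is represented by a finite measure $\nu$ on $U$.

In the linear case $f=u^\top x$, whitening gives $f_x=Bv(x)$, where $B$ maps $\R^n$ into $L_2(\nu)$, $\|B\|\le1$ and $|v(x)|=\|f_x\|_\nu$. All the ill-conditioning of the record is then carried by the finite-dimensional factor $v$. We shall obtain a similar exact factorisation for every analytic $f$, by letting $B$ depend smoothly on $x$. Truncating a Taylor series would not serve, because its error need not be small compared with $\|f_x\|_\nu$.

\subsection{Three classical facts}
\label{subsec31}

A \emph{series} means a real power series that converges near the origin. In F1 and F2, $\varsigma$ collects all variables other than $u$. Fix $\omega\in\R^n$ with positive, rationally independent entries. The \emph{leading exponent} of a nonzero series in $u$ is the exponent $\alpha$ occurring in it that minimises $\omega^\top\alpha$.

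\medskip
\noindent{\bf F1} (finitely many coefficients; compare \cite{DD}). Every nonzero series $R=\sum_\alpha R_\alpha(\varsigma)u^\alpha$ can be written as
\begin{equation}
\label{coef}
R=\sum_{l=1}^Lc_l(\varsigma)E_l(u,\varsigma),
\end{equation}
where the $c_l$ are among the $R_\alpha$, the $E_l$ are series, the $E_l(\cdot,0)$ are linearly independent, and $u^\alpha$ occurs in an $E_l$ only if $R_\alpha\ne0$.

To see this, use that rings of convergent series are Noetherian. Choose nonzero $c_l=R_{\sigma_l}$, with distinct $\sigma_l$, that generate the ideal of all the $R_\alpha$. Modulo any power of the maximal ideal, $R$ lies in the ideal generated by the $c_l$. Krull's intersection theorem therefore gives \eqref{coef}. Now reset the coefficient of $u^{\sigma_j}$ in $E_l$ to $1$ if $j=l$ and to $0$ otherwise. Also delete from each $E_l$ the terms in $u^\alpha$ with $R_\alpha=0$. These changes preserve convergence and \eqref{coef}, and they give the stated properties.

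\medskip
\noindent{\bf F2} (Grauert--Hironaka division; see \cite{BM}). Let $g_1,\dots,g_k$ be series such that $g_i(\cdot,0)$ is nonzero, with leading exponent $\alpha_i$. Then every series $E$ equals $\sum_iA_ig_i+E'$, where $A_i,E'$ are series and no monomial of $E'$ is divisible by any $u^{\alpha_i}$.

We recall the proof. Scale $g_i$ so that its coefficient of $u^{\alpha_i}$ is one. Let $[\,\cdot\,]$ be the $\ell_1$ norm of the coefficients, with weight $\rho^{\omega^\top\alpha}\bar\rho^{\,j}$ on a monomial with exponent $\alpha$ in $u$ and degree $j$ in $\varsigma$. Choose first $\rho$ and then $\bar\rho$ so small that $[E]<\infty$ and $[g_i-u^{\alpha_i}]\le[u^{\alpha_i}]/2$. Distributing the monomials of $E$ gives $E=\sum A_iu^{\alpha_i}+E'$, with $E'$ as required and $\sum[A_i][u^{\alpha_i}]+[E']=[E]$. Then $[E-\sum A_ig_i-E']\le[E]/2$. Iterating on this difference gives convergent sums.

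\medskip
\noindent{\bf F3} (covering numbers). Call a set or map \emph{definable} if it is definable in the o-minimal structure $\R_{\rm an}$, generated by polynomials and by analytic functions restricted to compact cubes \cite{DD}. A family is definable if it consists of the sections of one definable set or map. Given a definable family of subsets of a fixed ball, each of dimension at most $s$, there is $C$ such that every member is covered by $C\epsilon^{-s}$ sets of diameter $\epsilon$, for all $\epsilon\in(0,1]$.

Indeed, o-minimality bounds the number of components of the affine sections uniformly over the family. The claim then follows from \cite[Theorem 2.6]{ZK}; see also \cite{YC}.

\subsection{Factorisation of a non-factorisable regression}
\label{subsec32}

For a power series $B(x)=\sum_\alpha B_\alpha(x-x_0)^\alpha$ whose coefficients are linear maps $\R^p\to L_2(\nu)$, put $\|B\|_{(r)}:=\sum_\alpha\|B_\alpha\|r^{\deg\alpha}$.

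\begin{lemma}
\label{lem1}
For each $x_0\in X$ there are $r>0$, $C$, $p$ and a definable family $\mathcal V$ of maps from $Q:=x_0+[-r,r]^s$ to $\R^p$ with the following property. Let $\nu$ be any finite measure on $U$, and let $P\subset Q$ be any finite set on which $\|f_x\|_\nu>0$. Then there are $v\in\mathcal V$ and a power series $B$ with $\|B\|_{(2r)}\le C$ such that
\begin{equation}
\label{fact}
f_x=B(x)v(x),\qquad|v(x)|\le C\|f_x\|_\nu,\qquad x\in P.
\end{equation}
\end{lemma}

\begin{proof}
We first work near one point $(u_0,x_0)$, translated to the origin. The idea is to divide by the least excited member of the family and to repeat the step on the remainder.

\emph{Step 1: the statement to be proved by induction.} A \emph{state} consists of series $R(u,x,z)$ and $g_1(u,z),\dots,g_k(u,z)$, where $k\ge0$ and $z$ is a vector of auxiliary variables. We require that each $g_i(\cdot,0)$ be nonzero, with leading exponent $\alpha_i$, and that no monomial of $R$ be divisible by any $u^{\alpha_i}$. Fix a representation \eqref{coef} of $R$ and write $c(x,z):=\col(c_1,\dots,c_L)$, with $c=0$ if $R=0$.

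\emph{Data of size $r$} for this state are a value of $z$, a finite measure $\nu$, a nonempty finite set $P$ and a function $\ell:P\to(0,\infty)$. The vector $z$, the points carrying $\nu$ and the points of $P$ must have size at most $r$, and
\begin{equation}
\label{data}
\|R(\cdot,x,z)\|_\nu\le\ell(x),\qquad|c(x,z)|\,\|g_i(\cdot,z)\|_\nu\le\ell(x),\qquad x\in P,\ i\le k.
\end{equation}
The state is \emph{good} if there are $r>0$, $C$, $p$ and a definable family $\mathcal V$ of maps $[-r,r]^s\to\R^p$ such that, for all data of size $r$, some $v\in\mathcal V$ and some $B$ with $\|B\|_{(2r)}\le C$ satisfy
\[
R(\cdot,x,z)=B(x)v(x),\qquad|v(x)|\le C\ell(x),\qquad x\in P.
\]
This property persists when $r$ is decreased. A state with $R=0$ is good. We claim that all states are good.

\emph{Step 2: successors.} Let $R\ne0$. For each unit vector $\beta\in\R^L$, enlarge the auxiliary variables to $z'=(z,x',\zeta)$ and define
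\[
g_{k+1}(u,z'):=\sum_l(\beta_l+\zeta_l)E_l(u,x',z).
\]
By F1, $g_{k+1}(\cdot,0)\ne0$, and its leading monomial $u^{\alpha_{k+1}}$ is not divisible by any earlier $u^{\alpha_i}$. Use F2 to write
\[
E_l(u,x,z)=\sum_{i\le k+1}A_{li}(u,x,z')\,g_i+E_l'(u,x,z'),
\]
and put $R':=\sum_lc_lE_l'$. Then $(R';g_1,\dots,g_{k+1})$ is a state, which we call the $\beta$-successor. The entries of its vector $c'$ lie in the ideal generated by the $c_l$. Hence
\begin{equation}
\label{cc}
|c'(x,z')|\le C|c(x,z)|\qquad\text{near the origin}.
\end{equation}

By Dickson's lemma, every infinite sequence of monomials contains one that is divisible by an earlier one. So there is no infinite chain of successors. It is therefore enough to show that a state is good if all its successors are good.

\emph{Step 3: the inductive step.} Let $r_\beta$ be a radius for which the $\beta$-successor is good. Decrease it so that the series in Step 2 converge absolutely, and \eqref{cc} holds, at size $2r_\beta$. Finitely many balls $\{\beta+\zeta:|\zeta|<r_\beta\}$ cover the unit sphere. Let $r$ be the least of their radii. The constants below are maxima over these finitely many $\beta$.

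Given data of size $r$, let
\[
\mu:=\max_{x\in P}\frac{|c(x,z)|}{\ell(x)},
\]
attained at $x'\in P$. If $\mu=0$, then $R(\cdot,x,z)=0$ on $P$ and we take $v=0$. Otherwise write $c(x',z)/|c(x',z)|=\beta+\zeta$, with $\beta$ from the finite cover and $|\zeta|<r_\beta$. Then $z'=(z,x',\zeta)$ has size at most $r_\beta$, and
\[
g_{k+1}(\cdot,z')=\frac{R(\cdot,x',z)}{|c(x',z)|}.
\]
The two inequalities \eqref{data}, taken at $x'$, now give
\begin{equation}
\label{mug}
\mu\|g_i\|_\nu\le1,\qquad i\le k+1.
\end{equation}

Let $v_0(x):=c(x,z)/\mu$, and let $B_0(x)$ have $l$th column $\mu\sum_iA_{li}(\cdot,x,z')g_i$. Then $R-R'=B_0v_0$, and $|v_0|\le\ell$ on $P$. By \eqref{mug} and the absolute convergence of the $A_{li}$, we have $\|B_0\|_{(2r)}\le C$. It follows that $\|R'(\cdot,x,z')\|_\nu\le C\ell(x)$ on $P$. Moreover, \eqref{cc} and \eqref{mug} give $|c'|\,\|g_i\|_\nu\le C|c|/\mu\le C\ell$ on $P$.

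Thus $(z',\nu,P,C\ell)$ are data of size $r_\beta$ for the $\beta$-successor. That state is good, so $R'=B'v'$ on $P$ with the required bounds, and
\[
R=[B_0\ \ B']\,\col(v_0,v').
\]
The maps $v_0$ form a definable family with parameters $z$ and $\mu$. Concatenation, padding with zeros and finite unions preserve definability. Hence the state is good, and the claim is proved.

\emph{Step 4: covering $U$.} For each $u_0\in U$, apply the claim to the state with $k=0$ and $R$ equal to the Taylor series of $f$ at $(u_0,x_0)$. Finitely many of the resulting cubes cover $U$. Partition $U$ into Borel sets, each contained in one of them, and let $r$ be the least of their radii. On each piece use the restriction of $\nu$ and the function $\ell(x)=\|f_x\|_\nu$. Extend the corresponding $B$ by zero outside that piece, and concatenate the factors. This gives \eqref{fact}.
\end{proof}

\subsection{A general result}
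\label{subsec33}

Let $u_k\in U$, let $w_k>0$ be summable, and put $\nu:=\sum_kw_k^2\delta_{u_k}$. For $g\in L_2(\nu)$ define $Gg\in\R^N$ by $(Gg)_i:=\sum_k\xi_{ik}w_kg(u_k)$. These series converge in mean square. The components of $G$ are independent centred Gaussian processes whose covariance is the inner product of $L_2(\nu)$.

\begin{proposition}
\label{pro3}
There is a constant $C$, depending only on $f$, $U$, $X$ and $N$, such that for all such $(u_k,w_k)$ and all $\epsilon\in(0,1]$,
\[
\Prob\big\{|Gf_x|<\epsilon\|f_x\|_\nu\ \text{for some }x\in X\big\}\le C\epsilon^{N-s}.
\]
\end{proposition}

\begin{proof}
We combine Lemma \ref{lem1} with a covering and small-ball argument of the kind used in \cite{SYC}. It suffices to treat $\epsilon$ below a fixed threshold.

Almost surely, both sides of the strict inequality are continuous in $x$, so it can be tested on a countable dense set. It never holds where $\|f_x\|_\nu=0$. Also, finitely many of the cubes $Q$ of Lemma \ref{lem1} cover $X$. It is therefore enough to prove the bound, with a constant independent of $P$, when $x$ ranges over a finite set $P\subset Q$ on which $\|f_x\|_\nu>0$.

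Take $B$ and $v$ from \eqref{fact}. On $P$ we have $v\ne0$. Put
\[
\bar v(x):=\frac{v(x)}{|v(x)|},\qquad b(x):=B(x)\bar v(x)=\frac{f_x}{|v(x)|}.
\]
Then $C^{-1}\le\|b(x)\|_\nu\le C$, and the event of interest is that $|Gb(x)|<\epsilon\|b(x)\|_\nu$ for some $x\in P$.

The graphs of the maps $v/|v|$, for $v\in\mathcal V$, form a definable family of uniformly bounded sets of dimension at most $s$. By F3, $P$ splits into at most $C\epsilon^{-s}$ classes, on each of which both $x$ and $\bar v(x)$ vary by at most $\epsilon$. We show that each class contributes probability at most $C\epsilon^N$.

Fix a class and a point $x_*$ in it. Let $b_*:=b(x_*)/\|b(x_*)\|_\nu$, and let $\Pi$ be the orthogonal projection onto the complement of $b_*$. Define
\[
\Lambda:=\sum_\alpha\|G\Pi B_\alpha\|(2r)^{\deg\alpha}.
\]
Here $G\Pi B_\alpha$ is an $N\times p$ matrix whose entries are Gaussian, with standard deviation at most $\|B_\alpha\|$. Minkowski's inequality gives $\E\Lambda^N\le C$. The vector $Gb_*$ is standard Gaussian in $\R^N$, and by orthogonality it is independent of $\Lambda$.

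On $Q$, a power series and its first derivatives are bounded by a constant times its norm at radius $2r$. Apply this to $B$ and to $G\Pi B$, and note that $\Pi b(x_*)=0$. For every $x$ in the class we obtain, almost surely,
\[
\|b(x)-b(x_*)\|_\nu\le C\epsilon,\qquad|G\Pi b(x)|\le C\Lambda\epsilon .
\]
For small $\epsilon$, the first inequality bounds $\langle b(x),b_*\rangle$ below by a positive constant. Since
\[
Gb(x)=\langle b(x),b_*\rangle\,Gb_*+G\Pi b(x),
\]
the event can occur in this class only if $|Gb_*|\le C\epsilon(1+\Lambda)$. The Gaussian density is bounded. Conditioning on $\Lambda$, this has probability at most $C\epsilon^N\E(1+\Lambda)^N\le C\epsilon^N$. Summing over the classes finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro1}]
For \eqref{tail2}, apply Proposition \ref{pro3} to $f=F(u,\vt)-F(u,\vt')$, with $x=(\vt,\vt')$, $s=2q$ and the samples $u(t-\tau_k)$, $\tau_k\le t$.

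For \eqref{tail1}, enlarge the input to $(u,a,b)\in U\times[-1,1]^2$ and take $f=a-bF(u,\vt)$, with $x=\vt$ and $s=q$. Put $M:=1+\sup|y|$ and use the samples $\big(u(t-\tau_k),\,y(t-\tau_k)/M,\,1/M\big)$. At these samples $f=e_\vt(t-\tau_k)/M$, and the factor $M$ cancels from the inequality.
\end{proof}

\section{The Minimal Number of Filters}
\label{sec4}

Throughout this section excitation is measured with the geometric memory. We write $m(t)$ for a signal that cycles through the coordinate unit vectors of its space, holding each one for one time unit.

\subsection{Analytic regressions}
\label{subsec41}

A \emph{memoryless mixing} is any rule that computes $(Y(t),\phi(t))$ from $Y_e(t)$, $t$ and the signal $u$, such that $Y=\phi\,\theta$ for every $\theta\in\Theta$ when $d=0$. Both the adjugate mixing for linear regressions and \eqref{mix} are of this kind.

\begin{proposition}
\label{pro4}
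For each $q$ there are two regressions satisfying Assumption \ref{ass1}, with $d=0$, with $\Theta$ a finite union of cubes and with $\varrho_*$ eventually bounded away from zero, such that the following holds for arbitrary linear operators $H_1,\dots,H_N$.
\begin{itemize}
\item[(i)] In the first, if $N\le q$, every memoryless mixing gives $\phi\equiv0$ for all $\theta$ in one of the cubes.
\item[(ii)] In the second, if $N\le2q$, every memoryless mixing whose $\phi$ does not depend on $y$ gives $\phi\equiv0$.
\end{itemize}
Moreover, the exponents in \eqref{tail1} and \eqref{tail2} cannot be increased when they are positive.
\end{proposition}

\begin{proof}
Both regressions have the form $y=m^\top(t)\psi(\theta)$ with $m\in\R^n$. The set $\Theta$ is a disjoint union of closed $q$-cubes, which $\psi$ maps affinely and bijectively onto disjoint $q$-dimensional plates. Hence $\psi$ is analytic near $\Theta$ and bi-Lipschitz, and $\varrho_*$ is bounded away from zero for $t\ge n$.

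The extended regression is $Y_e=M_e(t)\psi(\theta)$, where $M_e$ is $N\times n$. If $N<n$, then at each time $M_e(t)$ has a null vector $h$. Normalise it so that $h_k=1=\max_j|h_j|$ for some $k$.

(i) Let $n=q+1$. Take the plates
\[
A=\{a:\ a_1=0,\ |a_j|\le1\ \forall j\},\qquad D_k=\{a:\ a_k=3k,\ |a_j|\le3k+2\ \forall j\},\quad k=1,\dots,n.
\]
They are disjoint. For every $a\in A$, the point $a+(3k-a_k)h$ lies in $D_k$. So every $\theta\in\psi^{-1}(A)$ gives the same $Y_e(t)$ as some $\vt\ne\theta$. Then $\phi(t)\theta=Y(t)=\phi(t)\vt$, which forces $\phi(t)=0$.

(ii) Let $n=2q+1$. For each $k$, split the other coordinates into two groups of $q$. Let $A_k$ consist of the vectors with entries in $[-1,1]$ on the first group and zero elsewhere. Let $D_k$ consist of those with entries in $[-1,1]$ on the second group, $1$ in position $k$ and zero elsewhere. Translate each pair $A_k,D_k$ by a common vector so that all the plates are disjoint. Then $h\in D_k-A_k$. Two distinct parameters thus give the same $Y_e(t)$, so $\phi(t)=0$ for them. Since $\phi$ does not depend on $y$, it vanishes for all parameters.

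In both examples the relevant differences point along every line in $\R^n$. For $t\ge n$ and $N\ge n$, the event in \eqref{tail1} for the first example, with $\theta\in\psi^{-1}(A)$, and the event in \eqref{tail2} for the second, therefore say that a standard Gaussian $N\times n$ matrix has a singular value below $\epsilon$. This happens whenever its last column is at distance less than $\epsilon$ from the span of the others. That event has probability at least $c\,\epsilon^{N-n+1}$ for some $c>0$.
\end{proof}

\subsection{Smooth regressions}
\label{subsec42}

Analyticity cannot be replaced by smoothness, even with one parameter and many filters.

\begin{proposition}
\label{pro5}
For every $N$ there are a $C^\infty$ function $F$, with $\Theta=[0,1]$ and $U$ compact, and a signal $u$ such that, for $\theta=0$ and $d=0$, we have $\varrho\notin\Lt$ but $\phi\in\Lt$ almost surely.
\end{proposition}

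\begin{proof}
Choose smooth curves $\chi_j$ on the unit sphere of $\R^{N+1}$ such that $\chi_j((0,1])$ is $1/j$-dense in the sphere. Choose smooth functions $\kappa_j$ with $\kappa_j(1/j)=1$ and $\kappa_j(1/i)=0$ for $i\ne j$. For $u=(\sigma,m)\in U:=[0,1]^{N+2}$ set
\[
F(u,\vt):=\vt\sum_{j\ge1}a_j\,\kappa_j(\sigma)\,m^\top\chi_j(\vt).
\]
Take $0<a_j\le2^{-j}$ so small that the $j$th term has $C^j$ norm at most $2^{-j}$ on a fixed neighbourhood of $U\times\Theta$. Then $F$ is $C^\infty$.

Divide $\R_+$ into consecutive intervals $I_j$ of length $\lceil a_j^{-2}\rceil+N$, with right endpoints $t_j$. Let $u(t)=(1/j,m(t))$ on $I_j$. After the first $N$ time units of $I_j$, the delays $0,\dots,N$ read all the entries of $\chi_j(\vt)$. Hence $\varrho\ge2^{-N}a_j$ there, and each interval contributes at least $4^{-N}$ to $\int\varrho^2$.

Almost surely $w_k|\xi_{ik}|\le K(3/4)^k$ for all $i,k$ and some finite $K$. For $t\in I_j$, the samples in $I_j$ contribute $a_j\vt M(t)\chi_j(\vt)$ to $F_e(t,\vt)$, where $M(t)$ is a uniformly bounded $N\times(N+1)$ matrix. Choose $\vt\in(0,1]$ with $\chi_j(\vt)$ within $1/j$ of a unit null vector of $M(t)$. Since $y=0$, taking $\vt'=0$ in \eqref{mix} gives
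\[
\phi(t)\le\frac{|F_e(t,\vt)|}{\vt}\le CK\Big(\frac{a_j}{j}+\sum_{i<j}a_i(3/4)^{t-t_i}\Big),\qquad t\in I_j.
\]
The first term is square integrable because $\sum j^{-2}<\infty$. The second has $\Lt$ norm at most $C\sum a_i<\infty$.
\end{proof}

\section{Concluding Remarks and Open Problems}
\label{sec5}

For analytic regressions on compact sets, the scalar error equations of DREM and its convergence condition require neither factorisation nor monotonicity. One filter more than in the linear case is sufficient, and for memoryless mixing it is in general necessary. If the signals do not depend on the filters, almost every bank of the form \eqref{bank} with $N\ge q+1$ attains the weakest convergence condition allowed by its memory and a finite noise gain.

The results concern the information retained by the filters and not the cost of extracting it. The mixing \eqref{mix} is a global optimisation, and for a non-factorisable model the evaluation of $F_e$ uses the stored input $u$. The constant in Proposition \ref{pro1} comes from a Noetherian induction and is not explicit. It would be useful to bound it for concrete families, such as sums of exponentials, and to find classes of models for which the mixing is efficiently computable. We also do not know whether a fixed time-invariant bank keeps these properties in closed loop.

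\begin{thebibliography}{99}

\bibitem{ABOP} S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin, ``Performance enhancement of parameter estimators via dynamic regressor extension and mixing,'' \emph{IEEE Trans. Autom. Control}, vol. 62, pp. 3546--3550, 2017. We refer to the version arXiv:1509.02763.

\bibitem{AUKV} S. Aranovskiy, R. Ushirobira, M. Korotina and A. Vedyakov, ``On preserving-excitation properties of a dynamic regressor extension scheme,'' INRIA report, 2019.

\bibitem{YO} B. Yi and R. Ortega, ``Conditions for convergence of dynamic regressor extension and mixing parameter estimators using LTI filters,'' arXiv:2007.15224.

\bibitem{ASL} A. Annaswamy, F. Skantze and A. Loh, ``Adaptive control of continuous time systems with convex/concave parametrization,'' \emph{Automatica}, vol. 34, pp. 33--49, 1998.

\bibitem{TPL} I. Tyukin, D. Prokhorov and C. van Leeuwen, ``Adaptation and parameter estimation in systems with unstable target dynamics and nonlinear parametrization,'' \emph{IEEE Trans. Autom. Control}, vol. 52, 2007.

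\bibitem{ORA} R. Ortega, J. G. Romero and S. Aranovskiy, ``A new least squares parameter estimator for nonlinear regression equations with relaxed excitation conditions and forgetting factor,'' arXiv:2205.00099.

\bibitem{OAPAB} R. Ortega, S. Aranovskiy, A. Pyrkin, A. Astolfi and A. Bobtsov, ``New results on parameter estimation via dynamic regressor extension and mixing: Continuous and discrete-time cases,'' \emph{IEEE Trans. Autom. Control}, vol. 66, pp. 2265--2272, 2021; arXiv:1908.05125.

\bibitem{SYC} T. Sauer, J. A. Yorke and M. Casdagli, ``Embedology,'' \emph{J. Stat. Phys.}, vol. 65, pp. 579--616, 1991.

\bibitem{SON} E. D. Sontag, ``For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification,'' \emph{J. Nonlinear Sci.}, vol. 12, pp. 553--583, 2002.

\bibitem{WS} M. Wieck-Sosa and C. R. Shalizi, ``Dynamic models with $p$ parameters are identified by $2p+1$ random features,'' arXiv:2607.16035.

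\bibitem{BA} P. Bernard and V. Andrieu, ``Luenberger observers for nonautonomous nonlinear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, pp. 270--281, 2019.

\bibitem{BGS} K. Bara\'nski, Y. Gutman and A. \'Spiewak, ``A probabilistic Takens theorem,'' \emph{Nonlinearity}, vol. 33, 2020.

\bibitem{BW} R. G. Baraniuk and M. B. Wakin, ``Random projections of smooth manifolds,'' \emph{Found. Comput. Math.}, vol. 9, pp. 51--77, 2009.

\bibitem{ZK} Y. Zhang and J. Kileel, ``Covering number of real algebraic varieties and beyond: Improved bounds and applications,'' arXiv:2311.05116.

\bibitem{MCS} E. J. McShane, ``Extension of range of functions,'' \emph{Bull. Amer. Math. Soc.}, vol. 40, pp. 837--842, 1934.

\bibitem{DD} J. Denef and L. van den Dries, ``$p$-adic and real subanalytic sets,'' \emph{Ann. of Math.}, vol. 128, pp. 79--138, 1988.

\bibitem{BM} E. Bierstone and P. D. Milman, ``Relations among analytic functions. I,'' \emph{Ann. Inst. Fourier}, vol. 37, pp. 187--239, 1987.

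\bibitem{YC} Y. Yomdin and G. Comte, \emph{Tame Geometry with Application in Smooth Analysis}, Lecture Notes in Math. 1834, Springer, 2004.

\end{thebibliography}

\end{document}
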